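# Width Synchronizes Directed Personalized Federated Learning: Global Convergence for Isotropic Linear Models under Unlimited Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In Decentralized Personalized Federated Learning (DPFL), clients average a shared representation with their neighbors and keep private heads. A private head can undo any rotation of the representation. Independently initialized clients therefore learn incompatible versions of it, and long local training pulls each client back toward its own version.

We prove that width removes this obstruction for linear models with isotropic tasks, exact gradients and independent Gaussian initializations. Let $m$ clients train a $d\times r$ shared layer over any sequence of directed networks with row-stochastic weights and mixing time $\tau$. In each round, each client takes between one and infinitely many local steps. The networks and the amounts of local work do not depend on the initialization. For initializations of constant scale, let $T\asymp(\tau+1/\gamma)\log(mr)$, where $\gamma$ measures the progress of one local step. If $d\gtrsim rT^2(r+\log(mT))$, then with high probability all clients converge to the same global minimizer, at a linear rate from round $T$ on.

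When each client pulls from one random neighbor, and $r$, $\gamma$, the accuracy and the confidence are fixed, width $\mathcal O(\log^3m)$ and $\mathcal O(\log m)$ rounds suffice. This number of rounds is optimal in order. At the minimal width $d=r$, synchronization can fail even on the complete graph.

## 1. Introduction

Personalized Federated Learning (PFL) fits a separate model to every client while letting the clients learn from one another. A standard design shares the representation and keeps the last linear layer private [2, 3, 5]. DFedPGP, proposed by Liu et al. [1], removes the server from this design and communicates over a directed, time-varying graph. Its devices are initialized at random. In the reported experiments, each device trains the shared part for five epochs and then averages it with models pulled from a few random neighbors.

The available theory does not explain why this procedure produces a common representation. The guarantee of [1] bounds gradient norms when the total local step size in a round tends to zero. Its consensus lemma also starts all shared parameters at zero. With independent initializations and long local training, a different difficulty appears. The loss does not change when the representation is rotated and the head is rotated back, so different clients approach different points on a manifold of minimizers. Averaging takes them off the manifold, and training returns them to it. Training can thus magnify disagreement by a constant factor in every round, and the usual contraction argument is unavailable.

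We study this question in the linear model with isotropic tasks. This model retains the rotation symmetry, and every client could solve its own problem alone, so agreement is the entire difficulty. We show that a sufficiently wide shared layer makes the clients agree however long they train. The proof does not bound the magnification round by round. It shows that the *total* logarithmic magnification along a typical path through the network is only about $\frac12\log m$, whereas persistent disagreement would keep increasing that total.

Our contributions are as follows.

- We prove global linear convergence from independent Gaussian initializations, with unlimited and unequal local work, on every row-stochastic network sequence with finite mixing time. The required width is polynomial in $r$, $\tau$, $1/\gamma$ and $\log m$ (Theorem 1).
- For the random pull topology of [1], with the other parameters fixed, we obtain $\mathcal O(\log m)$ rounds at width $\mathcal O(\log^3m)$. For a bounded number of neighbors, the order of the round bound is optimal (Theorem 2).
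- We show that some excess width is necessary (Proposition 1).
- As a special case, we obtain a convergence rate for projected averaging on high-dimensional Stiefel manifolds, from random starting points and over directed, time-varying networks (Remark 3).

## 2. Related Work

**Personalized Federated Learning.** Pillutla et al. [5] and Chen et al. [6] prove stationarity bounds for partial personalization with a server and small local steps. Collins et al. [3, 4] prove recovery of a linear representation. They allow each client to see only part of the relevant subspace, which our model does not cover. Their server gives all clients the same representation in every round, so the alignment problem does not arise.

**Decentralized Federated Learning.** Analyses of decentralized SGD [7], stochastic gradient push [8] and optimization over time-varying row-stochastic networks [9] treat general smooth losses. They keep local progress small relative to network mixing. The damage caused by averaging independently initialized networks was observed in [10] and studied for decentralized learning in [11]. In distributed eigenspace estimation, the rotation ambiguity is usually removed by an explicit alignment step [12].

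**Synchronization on Manifolds.** This literature is the closest to our result. Markdahl, Thunberg and Gonçalves [13] prove almost global synchronization of a gradient flow on sufficiently high-dimensional Stiefel manifolds. McRae and Boumal [14] show that $d\ge r+2$ suffices. The idea that extra dimensions remove obstructions to synchronization comes from these works. They need far less width than we do, but they use the energy function of a fixed undirected graph and give no global rate. Linear rates are known near consensus [15]. On the sphere they are also known when all points lie in an open hemisphere, which holds for random points when $d\ge m$; see [16] for this argument in attention dynamics.

Our dynamics has no evident energy function, and random initial points lie in no common hemisphere when $d\ll m$. To our knowledge, no earlier result gives a global rate on general directed, time-varying networks in this range of dimensions.

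## 3. Methodology

### 3.1. Problem Setup

**Partial personalization.** The shared layer is $U\in\mathbb R^{d\times r}$, where $d\ge r$ is its *width*. Client $i$ has a private head $V_i$ and a target matrix $\Theta_i$ with $r$ columns. For whitened inputs, the regularized population problem is

$$
\min_{U,V_1,\dots,V_m}\ \frac1m\sum_{i=1}^m F_i(U,V_i),\qquad
F_i(U,V)=\frac12\|VU-\Theta_i\|^2+\frac\lambda2\big(\|U\|^2+\|V\|^2\big). \tag{1}
$$

Here $\|\cdot\|$ is the Frobenius norm. The tasks are *isotropic*, meaning that $\Theta_i^\top\Theta_i=\theta^2I$ with $\theta>\lambda>0$. For example, the clients may use different permutations or rotations of the labels. We rescale so that $\theta=1+\lambda$.

The optimal head for $U$ is $V_i(U)=\Theta_i(U^\top U+\lambda I)^{-1}U^\top$. Substituting it gives the loss

$$
\frac\lambda2\sum_{a=1}^r\Big(\frac{\theta^2}{\sigma_a^2+\lambda}+\sigma_a^2\Big),
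$$

where the $\sigma_a$ are the singular values of $U$. The globally optimal shared layers therefore form the Stiefel manifold

$$
\mathcal S=\{Q\in\mathbb R^{d\times r}:Q^\top Q=I\}.
$$

**Directed network.** In round $t$, client $i$ gives weight $P^t_{ij}\ge0$ to client $j$, with $\sum_jP^t_{ij}=1$. Nothing is assumed about the column sums. We write $P^{t:s}=P^{t-1}\cdots P^s$.

In the *random pull topology* of [1, Appendix B], each client independently chooses $k$ of the other clients uniformly at random in every round. It gives weight $1/(k+1)$ to itself and to each of them.

### 3.2. Algorithm

With row-stochastic weights, the push-sum weights of DFedPGP remain equal to one. What is left is the following loop.

> **Algorithm 1 (train, pull, average).** In each round $t=0,1,\dots$, every client $i$ performs two operations.
>
> 1. **Train.** Starting from $U=U_i^t$, repeat $K_{i,t}$ times: set $V\leftarrow V_i(U)$, then set $U\leftarrow U-\alpha_{i,t}\nabla_UF_i(U,V)$. Call the result $X_i^t=\Phi_{i,t}(U_i^t)$.
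> 2. **Pull and average.** Set $U_i^{t+1}=\sum_jP^t_{ij}X_j^t$.

Unlike [1], we refit the head before every gradient step. Any $K_{i,t}\in\{1,2,\dots,\infty\}$ is allowed, where $\infty$ means training to convergence. The clients exchange no alignment information.

## 4. Theoretical Analysis

### 4.1. Assumptions

The maps $\Phi_{i,t}$ are fixed in advance, and the network is independent of the initialization. Throughout, $m\ge2$.

**Assumption 1 (Mixing).** There is an integer $\tau\ge1$ such that, for every $t$, any two rows of $P^{t+\tau:t}$ are at total variation distance at most $1/2$.

**Assumption 2 (Local training).** Each $\Phi_{i,t}$ keeps the singular vectors of its argument and applies a function $\varphi=\varphi_{i,t}$ to its singular values, with $\varphi(0)=0$. There is $\gamma\in(0,1/2]$ such that, for all $\sigma,\sigma'\in(0,1]$,

$$
\sigma e^{\gamma(1-\sigma^2)}\le\varphi(\sigma)\le1,
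\qquad
|\log\varphi(\sigma)-\log\varphi(\sigma')|\le|\log\sigma-\log\sigma'|.
$$

**Assumption 3 (Independent initialization).** $U_i^0=\sigma_0Z_i$, where $0<\sigma_0\le1/2$ and all entries of $Z_1,\dots,Z_m$ are independent $\mathcal N(0,1/d)$ variables.

Assumption 1 holds with some finite $\tau$ under the bounded connectivity condition of [1], provided that the self-weights are positive and all positive weights are bounded below. Lemma 1 verifies Assumption 2 for Algorithm 1, for every choice of the $K_{i,t}$.

### 4.2. Challenges and Main Results

**Challenges of the analysis.** There are three difficulties.

1. The clients start almost orthogonal to each other, far from any region of local convergence.
2. The signal that eventually aligns them can have size $m^{-1/2}$. The nonlinear fluctuations have size about $\sqrt{r/d}$, which is much larger when $d\ll m$. A direct perturbation bound would lose the signal.
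3. Training multiplies each client's model by a different factor, so no weighted average is conserved.

Lemma 2 addresses the second difficulty by comparing derivatives with respect to the initialization. It reduces the dynamics to a linear system with nonnegative coefficients. Lemma 3 addresses the first and third by bounding the total gain of that system. Lemma 4 then gives exact convergence.

**Theorem 1 (Global convergence).** There are absolute constants $C_1,C_2$ with the following property. Suppose that Assumptions 1–3 hold, let $\zeta\in(0,1/2]$, and set

$$
T=\Big\lceil C_1\Big(\tau+\frac1\gamma\Big)\log\frac{mr}{\sigma_0}\Big\rceil .
$$

If

$$
d\ \ge\ C_2\,r\,T^2\Big(r+\log\frac{mT}{\zeta}\Big),
$$

then, with probability at least $1-\zeta$, there is $Q\in\mathcal S$ such that

$$
\max_i\|U_i^t-Q\|\le 2^{-(t-T)/(12(\tau+1/\gamma))}\qquad\text{for all }t\ge T.
$$

In particular, the shared layers and their optimal heads converge to a global minimizer of (1).

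For the random pull topology the mixing time is $\mathcal O(\log m)$, so Theorem 1 suggests $\mathcal O(\log^2m)$ rounds. The fresh randomness of the network saves one logarithm.

**Theorem 2 (Random pull).** Consider the random pull topology with $1\le k\le m-1$, under Assumptions 2 and 3.

**(a)** Fix $r,\gamma,\sigma_0$ and $\varepsilon,\zeta\in(0,1/2]$. There is a constant $C$, depending only on these quantities, such that the following holds whenever $m\ge C$ and $d\ge C\log^3m$. With probability at least $1-\zeta$, there is $Q\in\mathcal S$ with $\max_i\|U_i^t-Q\|\le\varepsilon$ for all $t\ge C\log m$.

**(b)** For every width and every $t\le\log m/(3\log(k+1))$, with probability at least $1/2-\mathcal O(m^{-1/3})$, no $Q\in\mathcal S$ satisfies $\max_i\|U_i^t-Q\|\le1/2$.

**Proposition 1 (Excess width is needed).** Let $d=r$ and let Assumption 3 hold. Suppose that $\varphi_{i,t}=1$ on $(0,\infty)$ and $P^t_{ii}>1/2$ for all $i,t$. With probability $1-2^{1-m}$, there are two clients $i,j$ with $\|X_i^t-X_j^t\|\ge2$ for every $t$.

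Proposition 1 applies, for instance, to the complete graph with $P^t=\frac23I+\frac1{3m}\mathbf 1\mathbf 1^\top$, whose mixing time is 2.

**Remark 1 (Local work).** The bounds depend on the least progress that a client makes in a round, through $\gamma$. They impose no upper limit on local progress. One client may take a single step while its neighbor trains to convergence.

**Remark 2 (Connectivity).** The network enters Theorem 1 only through $\tau$. No lower bound on push-sum weights or on stationary probabilities is needed. The width is polylogarithmic in $m$ when $\tau$ is, but it can exceed $m$ on slowly mixing networks. We do not claim that the width bound is optimal.

**Remark 3 (Other losses).** The choice $\varphi=1$ satisfies Assumption 2 with $\gamma=1/2$. It makes $\Phi$ the nearest-point projection onto $\mathcal S$, so Theorems 1 and 2 cover projected averaging on Stiefel manifolds and spheres.

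They also cover any loss whose optimal shared layers are $\{cQB^\top:Q\in\mathcal S\}$, with $c>0$ and $B^\top B=I$, if local training returns the nearest optimal layer. Indeed, $UB/c$ then follows the projected dynamics. The simplex solutions of balanced cross-entropy classification with unconstrained features have this form [17].

## 5. Conclusion

For isotropic linear models, independently initialized clients reach a common optimal representation by training and averaging alone, provided that the shared layer is wide enough. The result allows directed, time-varying networks and unlimited, unequal local work. Width makes the dynamics close to a positive linear system, and such a system has only a logarithmic amount of gain with which to sustain disagreement.

**Future Work.** Our proof uses exact gradients and isotropy. It does not cover sampling noise, clients with different label subsets, or nonlinear shared layers. It also leaves open whether a width independent of $m$ suffices for the random pull topology.

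## Appendix A. Proof of the Theoretical Results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a linear map between matrix spaces, $\|\cdot\|$ is the Hilbert–Schmidt norm. We use four standard facts.

**(F1)** Let $G$ be a standard Gaussian vector. A vector-valued Lipschitz function satisfies the Poincaré inequality $\mathbb E|f(G)-\mathbb Ef(G)|^2\le\mathbb E\|\nabla f(G)\|^2$. A real $L$-Lipschitz function satisfies $\Pr(|f(G)-\mathbb Ef(G)|>Lu)\le2e^{-u^2/2}$ [18].

**(F2)** There is a set of at most $9^r$ unit vectors $v\in\mathbb R^r$ such that $\|M\|_{\rm op}\le2\max_v|v^\top Mv|$ for every symmetric $M$ [19].

**(F3)** If $f$ is $L$-Lipschitz on $[0,\infty)$ and $f(0)=0$, then applying $f$ to singular values is $L$-Lipschitz in Frobenius norm. To see this, apply the odd extension of $f$ to the symmetric dilations of the two matrices. For symmetric matrices with eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, we have $\|f(A)-f(B)\|^2=\sum_{i,j}(f(a_i)-f(b_j))^2\langle u_i,v_j\rangle^2$.

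**(F4)** Under Assumption 1, if $t-s\ge j\tau$, any two convex combinations of rows of $P^{t:s}$ are at total variation distance at most $2^{-j}$. This is submultiplicativity of the Dobrushin coefficient. The corresponding averages of a family of vectors differ by at most $2^{-j}$ times its diameter.

Given a probability row vector $\pi^t$, its *backward distributions* are $\pi^s=\pi^tP^{t:s}$ for $s\le t$. We write $\langle x\rangle_s=\sum_i\pi_i^sx_i^s$. If $x^{s+1}=P^s(x^s+b^s)$, then

$$
x^t=P^{t:s}x^s+\sum_{u=s}^{t-1}P^{t:u}b^u. \tag{2}
$$

### A.1. Preliminary Lemmas

**Lemma 1 (Local steps).** If $0<\alpha_0\le\alpha_{i,t}\le\lambda/\theta^2$, then Algorithm 1 satisfies Assumption 2 with $\gamma=\alpha_0\lambda/(2\theta)$, for all $K_{i,t}\in\{1,\dots,\infty\}$.

*Proof.* At the optimal head, $\nabla_UF_i=\lambda U-\lambda\theta^2U(U^\top U+\lambda I)^{-2}$. One step therefore has $\varphi(\sigma)=\sigma h(\sigma)$, where

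$$
h(\sigma)=1+\alpha\lambda\Big(\frac{\theta^2}{(\sigma^2+\lambda)^2}-1\Big).
$$

On $(0,1]$ we have $h\ge1+z$, where $z=\alpha\lambda(1-\sigma^2)/\theta\in[0,1]$. Hence $\log h\ge z/2\ge\gamma(1-\sigma^2)$.

Since $\sigma^2/(\sigma^2+\lambda)^3\le4/(27\lambda^2)$, we also have $-16/27\le\sigma h'\le0$. Thus $0<\varphi'\le\varphi/\sigma$. This gives the logarithmic Lipschitz bound and $\varphi\le\varphi(1)=1$. The conditions of Assumption 2 are preserved under composition and pointwise limits. ∎

The next lemma does not use mixing. Its constant $C$ is absolute.

**Lemma 2 (Reduction to a positive linear system).** Let Assumptions 2 and 3 hold, and fix the network. Let $T\ge1$, $0<\eta\le1/25$ and $0<\zeta\le1/2$. Put $\beta=11\eta$ and $\kappa=1+3\eta$, and suppose that

$$
d\ge CT^2\eta^{-2}\big(r+\log(mT/\zeta)\big).
$$

There are nonrandom gains $g_i^t\ge1$ for $0\le t\le T$, depending on the network only through $P^0,\dots,P^{t-1}$, with the following properties. The nonnegative vectors in $\mathbb R^m$ defined by

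$$
y_i^0=\frac{\sigma_0}{\kappa}e_i,\qquad y_i^{t+1}=\sum_jP^t_{ij}g_j^ty_j^t \tag{3}
$$

satisfy

$$
|g_i^ty_i^t|\le1,\qquad \log g_i^t\ge\gamma\big(1-|y_i^t|^2-\beta\big). \tag{4}
$$

Moreover, with probability at least $1-\zeta$, for all $i,j$ and all $t\le T$, the singular values of $U_i^t$ lie in $[(1-2\eta)|y_i^t|,\,1]$ and

$$
\|U_i^t-U_j^t\|\le\sqrt r\,\big(3|y_i^t-y_j^t|+5\eta\big). \tag{5}
$$

*Proof.* Put $\delta=\eta/(6T)$. Redefine each $\varphi$ by $\varphi(\sigma)=\sigma$ for $\sigma>1$. The change has no effect on the event constructed below, where singular values never exceed one. Let $h(\sigma)=\varphi(\sigma)/\sigma$. Then $h\ge1$ and $\log h(\sigma)\ge\gamma(1-\sigma^2)$ on $(0,\infty)$. As a function of $\log\sigma$, the function $\log h$ has slope in $[-2,0]$.

**Step 1: a clipped system.** We define $\tilde U_i^t$ recursively, starting from $\tilde U_i^0=U_i^0$. Given $\tilde U_i^t$, set

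$$
\rho_i^t=\big(\mathbb E\|\tilde U_i^t\|^2/r\big)^{1/2},\qquad g_i^t=h_{i,t}(\rho_i^t).
$$

Inequality (7) below shows inductively that $\rho_i^t>0$. We drop the indices where no confusion can arise.

Let $\tilde h(\sigma)$ be the value of $h$ at the point of $[e^{-\delta}\rho,e^\delta\rho]$ nearest to $\sigma$. Let $\tilde\Phi$ apply $\sigma\mapsto\sigma\tilde h(\sigma)$ to singular values, and put

$$
\tilde U_i^{t+1}=\sum_jP^t_{ij}\tilde\Phi_{j,t}(\tilde U_j^t).
$$

We have $|\log(\tilde h/g)|\le2\delta$ and $|(\sigma\tilde h)'|\le\tilde h$ almost everywhere. By (F3), $\tilde\Phi$ is $ge^{2\delta}$-Lipschitz.

Replacing every $Z_j$ by $Z_jO$, for an orthogonal $r\times r$ matrix $O$, replaces $\tilde U$ by $\tilde UO$. Consequently,

$$
\mathbb E\tilde U=0,\qquad \mathbb E\,\tilde U^\top\tilde U=\rho^2I. \tag{6}
$$

**Step 2: comparison of derivatives.** We may assume in this step that $\tilde\Phi$ is smooth. Indeed, mollifying $\log\tilde h$ as a function of $\log\sigma$, with $\rho$ and $g$ held fixed, preserves the bounds of Step 1. The Lipschitz and mean-square estimates below pass to the limit.

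Let $J$ be the derivative of $\tilde\Phi/g$ at any matrix $U$. Then $\|J\|_{\rm op}\le e^{2\delta}$. If $U^\top H=0$, the direction $H$ does not change $U^\top U$ to first order. Hence

$$
JH=H\,\tilde h\big((U^\top U)^{1/2}\big)/g,\qquad \|(J-I)H\|\le3\delta\|H\|.
$$

These directions form a subspace of codimension at most $r^2$. On its orthogonal complement we use $\|J-I\|_{\rm op}\le3$. Since $r\le\delta^2d$,

$$
\|J-I\|^2\le9\delta^2dr+9r^2\le25\delta^2dr.
$$

A product $\Pi$ of at most $T$ such operators has $\|\Pi\|_{\rm op}\le e^{2\delta T}\le2$. Telescoping the product gives

$$
\|\Pi-I\|\le5T\delta e^{2\delta T}\sqrt{dr}\le\eta\sqrt{dr}.
$$

By the chain rule, $\partial\tilde U_i^t/\partial Z_j$ is a weighted sum of such products, with one term for each path from client $j$ at time $0$ to client $i$ at time $t$. The path weights are nonnegative, and by (3) they sum to $\kappa y_{ij}^t$, where $y_{ij}^t$ is the $j$th coordinate of $y_i^t$. Therefore

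$$
\Big\|\frac{\partial\tilde U_i^t}{\partial Z_j}\Big\|_{\rm op}\le2\kappa y_{ij}^t,
\qquad
\Big\|\frac{\partial\tilde U_i^t}{\partial Z_j}-\kappa y_{ij}^tI\Big\|\le\eta\sqrt{dr}\,\kappa y_{ij}^t.
$$

Put $L_i^t=\kappa\sum_jy_{ij}^tZ_j$. As functions of $(Z_1,\dots,Z_m)$, the matrices $\tilde U$ and $\tilde U-L$ are Lipschitz with constants $2\kappa|y|$ and $3\kappa|y|$. The entries of the $Z_j$ have variance $1/d$, and $\mathbb E\|L\|^2=\kappa^2|y|^2r$. The Poincaré inequality and (6) thus give

$$
\mathbb E\|\tilde U-L\|^2\le\eta^2\kappa^2|y|^2r,
\qquad
\big|\rho-\kappa|y|\big|\le\eta\kappa|y|. \tag{7}
$$

**Step 3: the gains.** We have $g\rho=\varphi(\rho)\le\max(1,\rho)$. Minkowski's inequality gives

$$
\max_i\rho_i^{t+1}\le e^{2\delta}\max\big(1,\max_i\rho_i^t\big),
$$

so $\rho\le e^{2\delta T}\le1+\eta$. By (7),

$$
g\kappa|y|\le\frac{g\rho}{1-\eta}\le\frac{1+\eta}{1-\eta}\le\kappa.
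$$

This is the first part of (4). Also $\rho\le(1+5\eta)|y|$, so $\rho^2\le|y|^2+11\eta$. The second part follows from $\log g\ge\gamma(1-\rho^2)$.

**Step 4: the clipping is inactive.** For a unit vector $v$, the function $|\tilde Uv|$ is $3\rho/\sqrt d$-Lipschitz in the underlying standard Gaussian variables. Its second moment is $\rho^2$ by (6). Hence (F1) gives

$$
\Pr\Big(\big||\tilde Uv|-\rho\big|>\frac{3\rho(1+u)}{\sqrt d}\Big)\le2e^{-u^2/2}.
$$

Take $u^2$ to be a large constant multiple of $r+\log(mT/\zeta)$. Apply (F2) and a union bound over clients and rounds. For $C$ large enough, with probability at least $1-\zeta/2$,

$$
\|\tilde U^\top\tilde U-\rho^2I\|_{\rm op}\le\delta\rho^2\qquad\text{for all }i\text{ and }t\le T.
$$

On this event every singular value lies in $[e^{-\delta}\rho,e^\delta\rho]$, so the clipping has no effect. The initial singular values are at most $e^\delta\sigma_0\le1$, and training and averaging preserve this upper bound. By induction, $\tilde U=U$. The lower bound on the singular values follows from (7).

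Finally, (F1), (7) and another union bound show that, with probability at least $1-\zeta/2$, for all $i,j$ and $t\le T$,

$$
\|\tilde U_i^t-L_i^t\|\le2\eta\kappa\sqrt r,
\qquad
\|L_i^t-L_j^t\|\le2\kappa\sqrt r\,|y_i^t-y_j^t|.
$$

Since $\kappa\le1.12$, these inequalities imply (5). ∎

**Lemma 3 (Bounded total gain forces alignment).** Let Assumption 1 hold, and let $y$ be the system of Lemma 2. For $\epsilon\in(0,1/2]$, put

$$
\Lambda=\log\frac{2\sqrt m}{\sigma_0},\quad
\ell_1=\tau\lceil\log_2(1/\epsilon)\rceil,\quad
\ell_2=\lceil1/\gamma\rceil,\quad
T_1=(\ell_1+\ell_2)\lceil\Lambda/\epsilon\rceil.
$$

If $T_1\le T$, there is a unit vector $q$ with $q^\top y_i^{T_1}\ge1-6\epsilon-\beta$ for every $i$.

*Proof.* Take the backward distributions of any $\pi^{T_1}$. Let $a_i^t$ be the sum of the coordinates of $y_i^t$. Then $a_i^0=\sigma_0/\kappa$ and $0<a_i^t\le\sqrt m$. Concavity of the logarithm gives

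$$
\log a_i^{t+1}\ge\sum_jP^t_{ij}\big(\log g_j^t+\log a_j^t\big). \tag{8}
$$

Averaging and telescoping yield the bound on the total gain:

$$
\sum_{t<T_1}\langle\log g\rangle_t\le\Lambda.
$$

All terms are nonnegative. Some window $[s,s+\ell_1+\ell_2)$ therefore contributes at most $\epsilon$. Among its last $\ell_2$ rounds there is a round $t$ with $\langle\log g\rangle_t\le\epsilon\gamma$. By (4),

$$
\langle|y|\rangle_t\ge\langle|y|^2\rangle_t\ge1-\epsilon-\beta.
$$

Let $\nu=\langle y\rangle_s$. By (F4), every $(P^{t':s}y^s)_i$ with $t'\ge s+\ell_1$ is within $2\epsilon$ of $\nu$. The training increments $b=(g-1)y$ satisfy $|b|\le1-1/g\le\log g$. Equation (2) then gives $\langle|y|\rangle_t\le|\nu|+3\epsilon$. Hence

$$
|\nu|\ge1-4\epsilon-\beta.
$$

The increments are nonnegative, so $y_i^{T_1}\ge(P^{T_1:s}y^s)_i$ coordinatewise. The vector $q=\nu/|\nu|$ is also nonnegative. Therefore $q^\top y_i^{T_1}\ge|\nu|-2\epsilon$ for every $i$. ∎

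We will apply the last lemma both to $y$, viewed as a one-column matrix, and to $U$. For matrices $W_i^t$ with $r$ columns, write $A\bullet B=\operatorname{tr}(A^\top B)$ and $N(W)=r-\|W\|^2$. Define

$$
\Delta_t=\max_{i,j}\|W_i^t-W_j^t\|,\qquad
N_t=\max_iN(W_i^t),\qquad
D_t=\min_{Q^\top Q=I}\max_i\,(r-Q\bullet W_i^t).
$$

Set $c_0=1/6400$ and $\ell=6\tau+\lceil3/\gamma\rceil$.

**Lemma 4 (Local convergence).** Suppose that, during the rounds considered,

$$
W_i^{t+1}=\sum_jP^t_{ij}W_j^tR_j^t,
$$

where each $R$ is symmetric and, for some $\beta\ge0$,

$$
R\succeq I,\qquad
\|W\|_{\rm op},\ \|WR\|_{\rm op}\le1,\qquad
\operatorname{tr}(R-I)\ge\gamma(N(W)-\beta).
$$

**(a)** If $W^\top W\succeq\frac34I$ and $\Delta_t\le\Delta\le1/4$ throughout $[t_1,t_2]$, then

$$
N_{t_2}\le(1-\gamma)^{t_2-t_1}N_{t_1}+\Delta^2+\beta.
$$

Also, $D_t\le\Delta_t^2+N_t$ whenever $N_t\le1/2$.

**(b)** Suppose that $D=D_t\le c_0$ is attained by $Q$. At all later times, $r-Q\bullet W_i\le D$, $\|W_i-Q\|^2\le2D$, and all singular values are at least $1-D$. Under Assumption 1, we also have

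$$
\Delta_{t'}\le3\cdot2^{-j}\sqrt D+4D\quad\text{for }t'\ge t+j\tau,
\qquad
D_{t+\ell}\le D/2+\beta.
$$

*Proof.* Put $b=W(R-I)$ and $e=\operatorname{tr}(R-I)$, so that $\|b\|\le e$. For any $Q$ with orthonormal columns,

$$
2(r-Q\bullet W)=\|W-Q\|^2+N(W). \tag{9}
$$

**(a)** Take backward distributions from a single client at time $t_2$, and let $M_s=\langle W\rangle_s$. Then $M_{s+1}=M_s+\langle b\rangle_s$. For every client,

$$
M_s\bullet b\ge W\bullet b-\Delta\|b\|\ge(3/4-\Delta)e\ge e/2.
$$

Also $N(M_s)-\Delta^2\le\langle N(W)\rangle_s$. It follows that

$$
N(M_{s+1})\le N(M_s)-\langle e\rangle_s
\le N(M_s)-\gamma\big(N(M_s)-\Delta^2-\beta\big).
$$

Iterating from $N(M_{t_1})\le N_{t_1}+\Delta^2$ proves the first claim.

For the second claim, let $Q$ be a polar factor of $W_1^t$. Then $\|W_1^t-Q\|\le\sum_a(1-\sigma_a)\le N_t$. By (9),

$$
D_t\le\tfrac12\big((\Delta_t+N_t)^2+N_t\big)\le\Delta_t^2+N_t.
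$$

**(b)** Let $H$ be the symmetric part of $Q^\top W$. The matrix $I-H$ is positive semidefinite and has trace at most $D$. Hence $H\succeq(1-D)I$, which bounds the singular values of $W$ from below. Moreover,

$$
Q\bullet b=\operatorname{tr}\big(H(R-I)\big)\ge(1-D)e\ge0.
$$

Thus both training and averaging preserve $r-Q\bullet W_i\le D$. Equation (9) gives $\|W_i-Q\|^2\le2D$ and $N(W_i)\le2D$.

Now take backward distributions from any client at a time $t'>t$. The quantity $\langle Q\bullet W\rangle_s$ starts at $r-D$ or more and never exceeds $r$. It increases by at least $(1-D)\langle e\rangle_s$ in round $s$. Therefore

$$
\sum_{s=t}^{t'-1}\langle e\rangle_s\le2D.
$$

Since $\Delta_t\le3\sqrt D$, equation (2) and (F4) give the stated bound on $\Delta_{t'}$.

From time $t+6\tau$ on, that bound is at most $\sqrt D/10$. Apply part (a) for the next $\lceil3/\gamma\rceil$ rounds to obtain

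$$
D_{t+\ell}\le2D\exp(-3)+2D/100+\beta\le D/2+\beta.\qquad∎
$$

### A.2. Proof of the Convergence Results

**Proof of Theorem 1.** Apply Lemma 2 with $\eta=10^{-6}/\sqrt r$. Its width condition holds for a suitable $C_2$, and $\beta=11\eta\le c_0/2$.

*The linear system aligns.* Lemma 3, with $\epsilon=c_0/12$, gives $D_{T_1}(y)\le c_0$. By (4), the system $y$ satisfies the hypotheses of Lemma 4 with one column and $R=g$.

Put $j=\lceil\log_2(1/\beta)\rceil$. Applying Lemma 4(b) $j$ times gives

$$
D_{T_1+j\ell}(y)\le2^{-j}c_0+2\beta\le3\beta.
$$

Set $T_2=T_1+j(\ell+\tau)$. The diameter bound in Lemma 4(b) now yields

$$
\Delta_t(y)\le15\beta,\qquad |y_i^t|\ge1-c_0,\qquad T_2\le t\le T.
$$

*The true system enters the local region.* Work on the event of Lemma 2. For $T_2\le t\le T$, it gives

$$
\Delta_t(U)\le\sqrt r\,(45\beta+5\eta)\le5\cdot10^{-4},
\qquad
\tfrac34I\preceq(U_i^t)^\top U_i^t\preceq I.
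$$

While its singular values lie in $(0,1]$, the system $U$ satisfies the hypotheses of Lemma 4 with $\beta=0$. Indeed, $R=h((U^\top U)^{1/2})$, and

$$
\operatorname{tr}(R-I)\ge\sum_a\log h(\sigma_a)\ge\gamma N(U).
$$

Choose the absolute constant $C_1$ so that $T\ge T_2+\gamma^{-1}\log(2r/c_0)$. Since $N_{T_2}(U)\le r$, Lemma 4(a) gives

$$
D_T(U)\le c_0/2+2(5\cdot10^{-4})^2\le c_0.
$$

*Linear convergence.* From time $T$ on, Lemma 4(b) keeps all singular values in $[1-c_0,1]$, so it applies indefinitely. It gives $D_{T+n\ell}(U)\le2^{-n}c_0$ for every $n\ge0$.

All iterates from time $T+n\ell$ on thus lie in one ball of radius $\sqrt{2^{1-n}c_0}$ centered on $\mathcal S$. They converge to a common $Q\in\mathcal S$, and their distance from $Q$ is at most twice that radius. Taking $n=\lfloor(t-T)/\ell\rfloor$ and using $2\ell\le12(\tau+1/\gamma)$ proves the stated rate. ∎

**Proof of Theorem 2(a).** For a family of vectors $x_i$, let $\bar x$ be its uniform mean and put $\operatorname{Var}(x)=m^{-1}\sum_i|x_i-\bar x|^2$. The matrix $\mathbb EP$ is doubly stochastic. Two distinct members of a uniformly chosen client's averaging group form a uniform pair of distinct clients. Therefore

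$$
\mathbb E\,\frac1m\sum_i|(Px)_i-\bar x|^2
=\Big(\frac1{k+1}-\frac{k}{(k+1)(m-1)}\Big)\operatorname{Var}(x)
\le\frac12\operatorname{Var}(x). \tag{10}
$$

*Mixing.* Apply (10) repeatedly, starting from $x_i=e_i$. The rows of $P^{t+\tau:t}$ have expected variance at most $2^{-\tau}$. Their pairwise total variation distances are at most $m\sqrt{\operatorname{Var}}$.

Take $\tau=\lceil4\log_2m\rceil+2$. By Markov's inequality, a given window violates Assumption 1 with probability at most $m^{-2}$. With probability at least $1-1/m$, all windows starting before round $m$ satisfy it. Only $\mathcal O(\log m)$ rounds will be needed.

*Alignment.* Apply Lemma 2 conditionally on the network, with failure probability $\zeta/3$, a horizon $T$ equal to a large constant multiple of $\log m$, and

$$
\eta=\min\{10^{-6}/\sqrt r,\ c_0\zeta/264\}.
$$

The required width is $\mathcal O(\log^3m)$.

Put $w_i^t=g_i^ty_i^t$ and $\nu_t=\bar w^t$. These vectors are independent of $P^t,P^{t+1},\dots$. Average (8) uniformly over the clients and take expectations. Since $\mathbb EP^t$ is doubly stochastic,

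$$
\sum_{t<T}\mathbb E\,\frac1m\sum_i\log g_i^t\le\Lambda.
$$

By (10), the expected mean of $|y_i^{t+1}|^2$ is at most $(1+\mathbb E|\nu_t|^2)/2$. Hence (4) gives

$$
\mathbb E\,\frac1m\sum_i\log g_i^{t+1}
\ge\gamma\Big(\frac{1-\mathbb E|\nu_t|^2}{2}-\beta\Big).
$$

There is consequently a deterministic $t<\lceil\Lambda/(\gamma\beta)\rceil$ with $\mathbb E|\nu_t|^2\ge1-4\beta$.

Let $j=\lceil\log_2(2/c_0)\rceil$ and $B=P^{t+j\tau:t}$. Independence gives

$$
\mathbb E\,\frac1m\sum_i\nu_t^\top(Bw^t)_i=\mathbb E|\nu_t|^2.
$$

Each inner product lies in $[0,1]$. By Markov's inequality, their mean is at least $1-12\beta/\zeta\ge1-c_0/2$ with probability at least $1-\zeta/3$. On the mixing event, the inner products differ from each other by at most $2^{-j}\le c_0/2$.

We have $y_i^{t+j\tau}\ge(Bw^t)_i$ coordinatewise, $\nu_t\ge0$ and $|\nu_t|\le1$. It follows that $D_{t+j\tau}(y)\le c_0$, and $t+j\tau=\mathcal O(\log m)$.

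*Completion.* The remaining steps in the proof of Theorem 1 take $\mathcal O(\log m)$ further rounds to give $D(U)\le\min(c_0,\varepsilon^2/2)$. The implied constants do not depend on $T$ or $d$, so the horizon can be chosen to contain all these rounds. By Lemma 4(b), the clients then stay within $\varepsilon$ of one point of $\mathcal S$, whatever the later networks are. The total failure probability is at most $2\zeta/3+1/m\le\zeta$. ∎

**Proof of Theorem 2(b).** Put $n=(k+1)^t\le m^{1/3}$. Trace backward the initializations on which $U_1^t$ and $U_2^t$ depend. For $t=0$ the two sets are disjoint. For $t\ge1$, tracing them takes at most $2n$ neighbor draws. Each draw meets a previously seen client with probability at most $2n/(m-k)$. The two sets are therefore disjoint with probability $1-\mathcal O(m^{-1/3})$.

Condition on such a network. The two matrices are independent and symmetric in distribution, because every local map is odd. Hence $U_1^t\bullet U_2^t\le0$ with probability at least $1/2$. Two matrices within distance $1/2$ of the same $Q\in\mathcal S$ have positive inner product, since $\|Q\|\ge1$. This proves the claim. ∎

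**Proof of Proposition 1.** The matrices $X_i^0$ are almost surely orthogonal, and their determinants are independent uniform signs. If all $X_j^t$ are orthogonal, then

$$
U_i^{t+1}=P^t_{ii}X_i^t+E,\qquad \|E\|_{\rm op}\le1-P^t_{ii}<P^t_{ii}.
$$

Thus $P^t_{ii}X_i^t+sE$ is invertible for all $s\in[0,1]$. Taking the polar factor preserves the sign of the determinant, so $\det X_i^{t+1}=\det X_i^t$.

With probability $1-2^{1-m}$, two clients $i,j$ have opposite signs initially, and hence in every round. The orthogonal matrix $(X_i^t)^\top X_j^t$ then has determinant $-1$, so it has eigenvalue $-1$. Therefore $\|X_i^t-X_j^t\|\ge2$ for every $t$. ∎
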